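# The sharp radius of fast controllability for the Fisher–Stefan system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional Fisher–Stefan system, controlled by the flux at its fixed end, is known to be locally exactly controllable to smooth trajectories. We determine how large the neighbourhood in this result can be when the control time $T$ is small. For every smooth trajectory of initial length $\ell$, with no bound on the control and no sign constraint, the optimal $H^1$ radius is $\exp(-(\kappa_*+o(1))\ell^2/T)$ as $T\to0$, where $\kappa_*=\Gamma(1/4)^4/(8\pi^3)$. The obstruction comes from the logistic term, which gives interior bounds independent of the control. The matching controls are built by prescribing the motion of the free boundary.

## 1 Introduction and main results

The **Fisher–Stefan** model of Du and Lin [5] describes a population that diffuses and grows logistically in a habitat $(0,L(t))$ whose right end it pushes. With a flux control $u$ at the left end, it reads

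$$
\begin{cases}
\varrho_t-\varrho_{xx}=\varrho(1-\varrho) & \text{in } Q_L:=\{0<x<L(t),\ 0<t<T\},\\
\varrho_x(0,t)=u(t),\quad \varrho(L(t),t)=0 & \text{in }(0,T),\\
L'(t)=-\mu\varrho_x(L(t),t) & \text{in }(0,T),\\
L(0)=L_0,\quad \varrho(\cdot,0)=\varrho_0,
\end{cases}\tag{1}
$$

where $\mu>0$ is fixed.

Local null controllability of the density in semilinear free-boundary problems was studied in [7]. Bárcena-Petisco, Fernández-Cara and Souza [1] controlled both the temperature and the front in the Stefan problem. Boutaayamou, Et-tahri, Maniar and Periago [2] did the same for (1): every state within some distance $\varepsilon$ of a smooth trajectory can be steered onto it in time $T$. Their proof uses local inversion and does not estimate $\varepsilon$.

For the linear heat equation on an interval of length $\ell$, every state is null controllable, at a cost exponential in $\ell^2/T$ (see [16]). Dardé and Ervedoza [3] bounded the rate from above by

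$$
\kappa_*=\frac{\Gamma(1/4)^4}{8\pi^3}=0.6966\ldots
$$

The closed form of this constant and its optimality for the linear cost are due to Lissy [12].

These results do not determine $\varepsilon$. The source term method [13, 14] turns a linear cost into a radius $e^{-C/T}$, but with a loss in the constant. Conversely, a lower bound on the linear cost does not limit the radius, since large controls could exploit the nonlinearity or pull the front towards the controlled end. Superlinear terms are known to obstruct global controllability [8], but we know of no nonlinear parabolic problem for which the exact exponential rate of the radius has been found.

In this paper we find this rate for (1).

### 1.1 Main result and reformulation of the problem

As usual, $H^{2,1}$ consists of the functions $z$ with $z,z_x,z_{xx},z_t\in L^2$. On a rectangle we put

$$\|z\|_*:=\|z\|_{H^{2,1}}+\sup_t\|z(\cdot,t)\|_{H^1}.$$

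We always write $\psi(x,t):=\varrho(xL(t),t)$ for $0<x<1$.

**Definition 1.** A *state* is a pair $X_0=(\varrho_0,L_0)$ with $L_0>0$, $\varrho_0\in H^1(0,L_0)$ and $\varrho_0(L_0)=0$. States are compared, as in the proof in [2], by

$$
d(X_0,\bar X_0):=|L_0-\bar L_0|+\|\varrho_0(L_0\,\cdot)-\bar\varrho_0(\bar L_0\,\cdot)\|_{H^1(0,1)}.
$$

A *solution* on $[0,T]$ is a pair $X=(\varrho,L)$ with $L\in H^1(0,T)$, $\min L>0$ and $\psi\in H^{2,1}((0,1)\times(0,T))$ that satisfies (1) for some $u$. By the trace theorem, $u\in H^{1/4}(0,T)$. We say that $X$ *steers* $X(0)$ to $X(T)$.

A *smooth trajectory* is a solution $\bar X=(\bar\varrho,\bar L)$ on some interval $[0,\bar T]$ with $\sup_t\|\bar\varrho(\cdot,t)\|_{H^2}<\infty$.

The smooth trajectories of [2] satisfy this condition, by the equation. As in the theorem of [2], no sign condition is imposed on $\varrho$.

Fix a smooth trajectory $\bar X$ and set $\ell:=\bar L(0)$. Let $\varepsilon_*(T)$ be the supremum of the $\varepsilon\ge0$ such that every state with $d(X_0,\bar X(0))<\varepsilon$ can be steered to $\bar X(T)$ in time $T$.

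**Theorem 1.** *For every $\mu>0$ and every smooth trajectory,*

$$
\lim_{T\to0^+}T\log\varepsilon_*(T)=-\kappa_*\ell^2 .
$$

We work in the frame of the front. Put $U(y,t):=\varrho(L(t)-y,t)$ and $a(t):=U_y(0,t)$. Then $L'=\mu a$ and

$$
U_t-U_{yy}=N(U):=U-U^2-\mu U_y(0,t)\,U_y,\qquad U(0,t)=0. \tag{2}
$$

Neither $L$ nor $u$ appears in (2), and the question becomes which functions $a$ can occur. Theorem 1 follows from the next two results.

**Theorem 2.** *Let $0<\kappa<\kappa_*$.*

*(i) For every $A\ge1$ there are $\varepsilon_0,T_0>0$ with the following property. Suppose that $\varepsilon:=d(X_0,\bar X(0))\le\min(\varepsilon_0,A|L_0-\ell|)$ and that $X_0$ can be steered to $\bar X(T)$ in a time $T\le T_0$. Then $\varepsilon\le e^{-\kappa\ell^2/T}$.*

*(ii) Let $\phi\in C^1([0,\ell])$ with $\phi(\ell)=0$ and $\phi'(\ell)\neq0$. There are $\varepsilon_0,T_0>0$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$, $T\le T_0$, and that a solution starting from $(\varepsilon\phi,\ell)$ satisfies $\varrho(\cdot,T)=0$, with any value of $L(T)$. Then $\varepsilon\le e^{-\kappa\ell^2/T}$.*

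**Theorem 3.** *Let $\kappa>\kappa_*$. For all sufficiently small $T$, every state with $d(X_0,\bar X(0))\le e^{-\kappa\ell^2/T}$ can be steered to $\bar X(T)$ in time $T$.*

**Remark 1.** Theorem 3 gives the lower bound on $\varepsilon_*(T)$. For the upper bound, apply Theorem 2(i) with $A=1$ to the state with $L_0=\ell+2e^{-\kappa\ell^2/T}$ and the same rescaled profile as $\bar X(0)$.

For the states in (i) and (ii), the two theorems also show that the infimum of the control times is equivalent to $\kappa_*\ell^2/\log(1/\varepsilon)$ as $\varepsilon\to0$. This applies, for instance, to the eradication of the population $\varepsilon\sin(\pi x/\ell)$.

The main step is Proposition 5. It shows that, whatever the control, the front velocity is the sum of a holomorphic part determined by the initial state and a part bounded in a Gevrey space. It also shows that small Gevrey perturbations of the velocity are realized by solutions of (2). In both directions the loss in the Gevrey radius is arbitrarily small.

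Several tools come from earlier work. Prescribing the front and solving sideways is the flatness method, applied to a Stefan problem with quadratic reaction in [6] and to semilinear heat equations in [11]. Multiplying the output by a Gevrey step comes from [15], and sharp Gevrey classes of linear outputs are studied in [4]. Lemma 5 uses test function and bootstrap arguments from blow-up theory [17] and is in the spirit of [10]. Lemma 4 is a Carleman estimate of the type in [9], and the final time iteration is of the kind surveyed in [14]. We claim no novelty for the constant in Lemma 1, which we prove directly so as not to rely on [3, 12].

**Structure of this paper.** Section 2 contains the linear estimates. Section 3 establishes the bounds independent of the control and describes the motions of the front. Theorems 2 and 3 are proved in Section 4, and Section 5 concludes.

## 2 Study of the linear system

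We write $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$ and use principal branches of roots. The function $p(\omega):=\sqrt{|\omega|/2}$ is subadditive.

### 2.1 An extremal problem

**Lemma 1.** *Let $r>0$.*

*(a) If $b\in L^1(\mathbb R)$ is supported in $[0,T]$ and $|\hat b|\le e^{-rp}$ on $\mathbb R$, then $|\int b|\le e^{-\kappa_*r^2/T}$.*

*(b) Let $r_1>r$. For all small $T$ there is a smooth $\beta\ge0$, supported in $[0,T]$, with $\int\beta=1$ and $|\hat\beta|\le Ce^{\kappa_*r_1^2/T}e^{-rp}$. Here $C$ is independent of $T$.*

*Proof.* Let $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$ and

$$
h(z):=\int_1^\infty\Big(\operatorname{Re}\sqrt{1-z^2/\sigma^4}-1\Big)\,d\sigma .
$$

This function is continuous on $\mathbb C$ and harmonic in $\Omega$, and $h(0)=0$. The substitution $v=\sigma^{-2}$ and an integration by parts give

$$
B:=\int_0^\infty\Big(1-\sqrt{(1-\sigma^{-4})_+}\Big)d\sigma=\int_0^1\sqrt{\frac{v}{1-v^2}}\,dv=\frac{(2\pi)^{3/2}}{\Gamma(1/4)^2}=\kappa_*^{-1/2}.
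$$

By scaling,

$$
h(x)\le1-B\sqrt{|x|}\quad\text{for }x\in\mathbb R,\text{ with equality if }|x|\ge1. \tag{3}
$$

We have $\operatorname{Re}\sqrt{1-w^2}\ge|\operatorname{Im}w|$ for all $w$, and $|\sqrt{1-w^2}-1|\le|w|^2$ for $|w|\le1$. Splitting the integral at $\sigma=\sqrt{|z|}$ therefore gives $h(z)\ge|\operatorname{Im}z|-3\sqrt{|z|}$ for $|z|\ge1$.

(a) Put $n=\kappa_*r^2/T$, so that $rp(2nx/T)=nB\sqrt{|x|}$. The function

$$
v(z)=\log\big|e^{inz}\,\hat b(2nz/T)\big|-n(h(z)-1)
$$

is subharmonic in $\Omega$ and nonpositive on $\partial\Omega$, by (3). Since $|e^{inz}\hat b(2nz/T)|\le\|b\|_{L^1}e^{n|\operatorname{Im}z|}$, we also have $v(z)\le C(1+\sqrt{|z|})$.

The function $\operatorname{Re}(1-z^2)^{1/3}$ is harmonic in $\Omega$ and at least $\frac12|1-z^2|^{1/3}$. Apply the maximum principle to $v-\delta\operatorname{Re}(1-z^2)^{1/3}$ and let $\delta\to0$. This gives $v(0)\le0$, which is the claim.

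(b) For $n>0$, the classical Dolph–Chebyshev function $\cosh(n\sqrt{1-x^2})/\cosh n$ is the Fourier transform of a probability measure on $[-n,n]$. Indeed,

$$
\cosh(n\sqrt{1-x^2})=\tfrac12\operatorname{tr}\exp\left[n\begin{pmatrix}ix&1\\1&-ix\end{pmatrix}\right],
$$

and by the Lie product formula this is a limit of sums $\sum c_ke^{it_kx}$ with $c_k\ge0$ and $|t_k|\le n$.

Choose $\nu>1$ with $r_1/\sqrt\nu>r$. Put $n=\kappa_*r_1^2/T\ge1$ and $n_j=n(\nu-1)\nu^j$. Since $\sum_{j\ge0}n_j\nu^{-2j}=n\nu$, the product

$$
F(x)=\prod_{j\ge0}\frac{\cosh\big(n_j\sqrt{1-x^2\nu^{-4j}}\big)}{\cosh n_j}
$$

is the Fourier transform of a probability measure on $[-n\nu,n\nu]$.

Let $w_j=\sqrt{(1-x^2\nu^{-4j})_+}$. The $j$-th factor has modulus at most $e^{n_j(w_j-1)}(1+e^{-2n_jw_j})$, and $w_j\ge1/2$ for all but $O(\log(2+|x|))$ indices. The integrand of $h(x)$ is nondecreasing in $\sigma$, so $\sum n_j(w_j-1)\le nh(x)$. Hence

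$$
|F(x)|\le C(1+|x|)^Ce^{n-nB\sqrt{|x|}},
$$

with $C$ depending only on $\nu$. Define $\hat\beta(\omega)=e^{-i\omega T/2}F\big(T\omega/(2n\nu)\big)$. At this argument, $nB\sqrt{|x|}=r_1\nu^{-1/2}p(\omega)$. The polynomial factor is absorbed because $r_1\nu^{-1/2}>r$. ∎

### 2.2 Weighted spaces

Let $\gamma\ge1$. In Sections 2.2 and 2.3, $C$ is independent of $\gamma$ and $C_\gamma$ may depend on it. All weights $r$ lie in $[0,\ell]$.

Let $f$ vanish for $t<0$, with $e^{-\gamma t}f\in L^2$, and let $\tilde f$ be its Laplace transform. For $\alpha\ge0$ set

$$
|f|_{r,\alpha}^2:=\frac1{2\pi}\int_{\mathbb R}\big|s^\alpha e^{r\sqrt s}\tilde f(s)\big|^2\,d\omega,\qquad s=\gamma+i\omega .
$$

We use the same notation for Hilbert-valued $f$. If this quantity is finite, it is the norm of $s^\alpha e^{r\sqrt s}\tilde f$ in the Hardy space of $\{\operatorname{Re}s>\gamma\}$. To see this, multiply by $e^{-\delta s^{2/3}}$ and let $\delta\to0$.

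The function $q(s):=\operatorname{Re}\sqrt s=\sqrt{(|s|+\operatorname{Re}s)/2}$ is comparable to $|s|^{1/2}$ in this half-plane. For $s=\gamma+i\omega$,

$$
p(\omega)\le q(s)\le p(\omega)+\sqrt\gamma,\qquad q(s+i\omega')\le q(s)+p(\omega'). \tag{4}
$$

A derivative costs an arbitrarily small part of the weight:

$$
|f'|_{r_0,\alpha}\le C|f|_{r,0}\qquad\text{for fixed }r_0<r. \tag{5}
$$

A *Gevrey cut-off* is a real, compactly supported function $\zeta$ of Gevrey class $3/2$. It satisfies $|\hat\zeta(\omega)|\le Ce^{-c|\omega|^{2/3}}$, and so does its product with any function analytic near its support. For $0<\tau\le1$ let

$$\Sigma_\tau:=\{t\in\mathbb C:\ 0<|t|<\tau,\ |\arg t|<2\pi/5\}.$$

**Lemma 2.** *(a) For every Gevrey cut-off $\zeta$,*

$$
|\zeta fg|_{r,0}\le C_\gamma|f|_{r,1/4}|g|_{r,1/4},\qquad \sup_{\mathbb R}e^{rp}\big|\widehat{\zeta f}\big|\le C_\gamma|f|_{r,0}.
$$

*(b) Let $0<\nu<\alpha\le1/2$. Let $m$ be holomorphic in $\Sigma_\tau$, with values in a Hilbert space and $\|m(t)\|\le|t|^{-\nu}$. There is a function $m^\flat$ on $(0,\infty)$, equal to $m$ on $(0,\tau/4)$, such that for scalar $f$*

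$$
|m^\flat f|_{r,0}\le C\gamma^{\nu-\alpha}|f|_{r,\alpha},\qquad C=C(\tau,\ell,\nu,\alpha).
$$

*The map $m\mapsto m^\flat$ is a linear integral operator with a scalar kernel depending only on $\tau$. If $m$ is real on the real axis, so is $m^\flat$.*

*Proof.* (a) Write $e^{-\gamma t}\zeta fg=(\zeta e^{\gamma t})(e^{-\gamma t}f)(e^{-\gamma t}g)$. By (4) and subadditivity, its weighted Fourier transform is at most $C_\gamma$ times the convolution of the moduli of the three weighted transforms. The first of these is in $L^1$. The other two are Fourier transforms of functions in $H^{1/4}(\mathbb R)\subset L^4(\mathbb R)$, so their convolution is in $L^2$. The second estimate follows in the same way from $\zeta f=(\zeta e^{\gamma t})(e^{-\gamma t}f)$ and the Cauchy–Schwarz inequality.

(b) Apply Cauchy's formula on the boundary of $\{|t|<\tau/2,\ |\arg t|<\pi/3\}$. This gives $m=m_1+m_2$, where $m_1$ comes from the two segments and $m_2$ from the arc. Fix a Gevrey cut-off $\zeta_0$ supported in $(-\tau/3,\tau/3)$ and equal to $1$ on $[0,\tau/4]$. Set $m^\flat=m_1+\zeta_0m_2$.

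The function $m_2$ is holomorphic and bounded for $|t|<\tau/3$. By (4) and Young's inequality,

$$|\zeta_0m_2f|_{r,0}\le C|f|_{r,0}\le C\gamma^{-\alpha}|f|_{r,\alpha}.$$

For $t>0$ and $\arg t'=\pm\pi/3$, we have $(t-t')^{-1}=\int e^{-\lambda(t-t')}d\lambda$ along the ray $\arg\lambda=\pm\pi/4$. On that ray $|e^{\lambda t'}|=e^{-c|\lambda||t'|}$ with $c>0$. Consequently

$$
m_1(t)=\int_{\arg\lambda=\pm\pi/4}e^{-\lambda t}\,n(\lambda)\,d\lambda,\qquad\|n(\lambda)\|\le C|\lambda|^{\nu-1}.
$$

For such $\lambda$ and $\operatorname{Re}s>0$ we have $\operatorname{Re}(\lambda/\sqrt s)\ge0$. Thus $q$ is nondecreasing in the direction of $\lambda$, and $q(s)\le q(s+\lambda)$. The Laplace transform of $e^{-\lambda t}f$ is $\tilde f(s+\lambda)$, and the $L^2$ norm of a Hardy function on a vertical line is at most its boundary norm. Hence

$$
|e^{-\lambda t}f|_{r,0}\le(\gamma+\operatorname{Re}\lambda)^{-\alpha}|f|_{r,\alpha}.
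$$

Integrating against $|\lambda|^{\nu-1}$ gives the result. ∎

### 2.3 The forward and sideways problems

Let $0<R\le\ell$ and let $r:[0,R]\to[0,\ell]$ be nonincreasing. Define Banach spaces $\mathbb Y_r$ and $\mathbb X_r$ of real functions of $(y,t)$, vanishing for $t<0$, by

$$
\|F\|_{\mathbb Y_r}^2=\int_0^R|F|_{r(y),0}^2\,dy,
$$

$$
\|Z\|_{\mathbb X_r}^2=\sup_{0\le y\le R}\big(|Z|_{r(y),1/4}^2+|Z_y|_{r(y),1/4}^2\big)+\int_0^R\big(|Z|_{r(y),1}^2+|Z_y|_{r(y),1/2}^2+|Z_{yy}|_{r(y),0}^2\big)dy .
$$

Every $Z\in\mathbb X_r$ satisfies $Z(\cdot,0)=0$, and $\|Z\|_*\le C_\gamma\|Z\|_{\mathbb X_r}$ on $(0,R)\times(0,1)$.

**Lemma 3.** *Let $0<\theta<1$ and $F\in\mathbb Y_r$.*

*(a) Suppose that $r$ is $\theta$-Lipschitz. The solution of $Z_t-Z_{yy}=F$ with zero initial and Dirichlet data satisfies $\|Z\|_{\mathbb X_r}\le C\|F\|_{\mathbb Y_r}$.*

*(b) Suppose that $r(y)=(R-y)/\theta$ and $|b|_{r(0),1/4}<\infty$. The problem $Z_t-Z_{yy}=F$, $Z(0,\cdot)=0$, $Z_y(0,\cdot)=b$ has a solution, linear in $(F,b)$, with*

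$$\|Z\|_{\mathbb X_r}\le C\big(\|F\|_{\mathbb Y_r}+|b|_{r(0),1/4}\big).$$

*Proof.* In (a), the Dirichlet Green function $\mathcal G$ of $s-\partial_y^2$ satisfies $|s|^{1/2}|\mathcal G|+|\mathcal G_y|\le Ce^{-q|y-y'|}$ for $\operatorname{Re}s\ge1$. In (b), take

$$
\tilde Z(y,s)=\frac{\sinh(y\sqrt s)}{\sqrt s}\,\tilde b(s)-\int_0^y\frac{\sinh((y-y')\sqrt s)}{\sqrt s}\,\tilde F(y',s)\,dy'.
$$

Put $J=e^{r(y)q}(|s|^{1/2}|\tilde Z|+|\tilde Z_y|)$. In both cases, omitting the term with $b$ in (a), we have for $\operatorname{Re}s\ge\gamma$

$$
J(y,s)\le C\int_0^Re^{-(1-\theta)q|y-y'|}e^{r(y')q}|\tilde F(y',s)|\,dy'+Ce^{-(1-\theta)qy}e^{r(0)q}|\tilde b(s)|.
$$

The Cauchy–Schwarz and Young inequalities give

$$
|s|^{1/4}\|J\|_{L^\infty_y}+|s|^{1/2}\|J\|_{L^2_y}\le C\|e^{rq}\tilde F\|_{L^2_y}+C|s|^{1/4}e^{r(0)q}|\tilde b| .
$$

Square this and integrate on vertical lines. By the Paley–Wiener theorem, $Z$ vanishes for $t<0$. The term $Z_{yy}$ is estimated from the equation. ∎

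### 2.4 A right inverse with a Carleman weight

**Lemma 4.** *Let $\vartheta\in C^\infty(\mathbb R)$ be nonnegative and constant outside a compact set. There are $\Lambda_0,C\ge1$ with the following property. For $\Lambda\ge\Lambda_0$ and $0<T\le1$, put*

$$\lambda=\Lambda/T,\qquad\Phi(x,t)=\lambda\big(1-e^{-x}+\vartheta(t/T)\big).$$

*On $(0,\ell/2)\times(0,T)$ there is a linear map $F\mapsto E$, defined for $F\in L^2$, such that $E_t-E_{xx}=F$ and*

$$
\lambda^{3/2}\|e^\Phi E\|_{L^2}+\lambda^{-1/2}\|e^\Phi E\|_*\le C\|e^\Phi F\|_{L^2}.
$$

*Proof.* Let $\mathcal O=(-1,\ell)\times(-1,2)$ and $\varphi=e^\Phi v\in C_c^\infty(\mathcal O)$. Then $e^{-\Phi}(\varphi_t+\varphi_{xx})=P_1v+P_2v$, where

$$P_1v=v_{xx}+(\Phi_x^2+\Phi_t)v,\qquad P_2v=v_t+2\Phi_xv_x+\Phi_{xx}v.$$

Integration by parts gives

$$
\iint P_1v\,P_2v=\iint-2\Phi_{xx}\big(v_x^2+\Phi_x^2v^2\big)+\tfrac12(\Phi_{xxxx}-\Phi_{tt})v^2 .
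$$

Here $\Phi_x=-\Phi_{xx}\ge c\lambda$ and $|\Phi_{xxxx}|+|\Phi_{tt}|\le C\lambda^3/\Lambda^2$. For large $\Lambda_0$ we obtain

$$\lambda^{3/2}\|e^{-\Phi}\varphi\|_{L^2}\le C\|e^{-\Phi}(\varphi_t+\varphi_{xx})\|_{L^2}.$$

Extend $F$ by zero. The Riesz representation theorem yields a solution $E$ in $\mathcal O$, linear in $F$, with the stated $L^2$ bound.

The oscillation of $\Phi$ is bounded on boxes of size $\lambda^{-1}\times\lambda^{-2}$. Summing the interior $L^2$ estimates for the heat equation over such boxes gives

$$\|e^\Phi E\|_{H^{2,1}((0,\ell/2)\times(0,1))}\le C\big(\|e^\Phi F\|_{L^2}+\lambda^2\|e^\Phi E\|_{L^2(\mathcal O)}\big).$$

On this fixed rectangle, the $H^{2,1}$ norm controls $\|\cdot\|_*$. ∎

## 3 Study of the nonlinear system

Constants may now depend on $\mu$ and $\ell$.

### 3.1 Bounds independent of the control

The next lemma makes no assumption on the lateral boundary values. It is false for the linear heat equation.

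**Lemma 5.** *For all $M,\delta>0$ there is $T_1>0$ with the following property. Let $t_*\le T_1$, and let $\varrho$ be continuous on $[-\delta,\delta]\times[0,t_*]$ and solve $\varrho_t-\varrho_{xx}=\varrho(1-\varrho)$ in the interior. If $|\varrho(\cdot,0)|\le M$, then $|\varrho(0,t_*)|\le M+1$.*

*Proof.* **Step 1: a universal bound.** Let $w$ be continuous on $[-1,1]\times[0,1]$, with $|w(\cdot,0)|\le1$ and $w_t-w_{xx}=cw-w^2$ for some $c\in[0,1]$. We claim that $|w(0,t)|\le C_0$ for $t\le1/2$, where $C_0$ is absolute.

Take a smooth $\xi$ with $0\le\xi\le1$, equal to $1$ on $[-\frac12,\frac12]\times[0,\frac12]$ and vanishing near $x=\pm1$ and near $t=1$. Testing with $\xi^4$ gives

$$
\iint w^2\xi^4=\iint w\,(\partial_t+\partial_x^2+c)\xi^4+\int (w\xi^4)(x,0)\,dx\le C\iint|w|\xi^2+2 .
$$

Thus $w$ is bounded in $L^2([-\frac12,\frac12]\times[0,\frac12])$.

For a cut-off $\chi(x)$, apply Duhamel's formula to

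$$(\partial_t-\partial_x^2)(\chi w)=\chi(cw-w^2)-2(\chi'w)_x+\chi''w.$$

At a fixed distance from the support of $\chi'$, the last two terms contribute at most $C\|w\|_{L^1}$. The heat kernel lies in $L^k(\mathbb R\times(0,1))$ for $1\le k<3$. By Young's inequality, an $L^j$ bound on $w$, with $j\ge2$, gives an $L^{k}$ bound on a smaller interval whenever $1/k>2/j-2/3$. The chain $L^2\to L^{5/2}\to L^4\to L^\infty$ proves the claim.

**Step 2: iteration up to $t_*$.** Put

$$t_n=(1-2^{-n})t_*,\quad h_n=\sqrt{t_*-t_n},\quad M_n=M+\sum_{j<n}h_j,\quad\delta_n=\delta-3\sum_{j<n}\sqrt{h_j}.$$

For small $T_1$ we have $M_n\le M+1\le h_n^{-2}$ and $\delta_n>0$. We prove by induction that $|\varrho(x,t_n)|\le M_n$ for $|x|\le\delta_n$. The lemma then follows by continuity.

Assume the bound at rank $n$. Write $h=h_n$ and $I=[t_n,t_{n+1}]=[t_n,t_n+h^2/2]$. Step 1, applied to $h^2\varrho(x_0+hx,t_n+h^2t)$, gives $|\varrho|\le C_0h^{-2}$ for $|x|\le\delta_n-h$ and $t\in I$.

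Suppose that $|x_0|\le\delta_n-\sqrt h$ and that $|\varrho|\le P$ on $[x_0-\sqrt h,x_0+\sqrt h]\times I$. Regard $1-\varrho$ as a potential and compare $\pm\varrho$ with

$$
e^{(1+P)(t-t_n)}\Big(M_n+Pe^{(t-t_n)/h^2}\frac{\cosh((x-x_0)/h)}{\cosh(h^{-1/2})}\Big).
$$

This gives

$$|\varrho(x_0,t)|\le e^{(1+P)h^2}\big(M_n+4Pe^{-1/\sqrt h}\big)\qquad\text{for }t\in I.$$

With $P=C_0h^{-2}$ and $T_1$ small, we get $|\varrho|\le C_1:=e^{1+C_0}(M+2)$ for $|x|\le\delta_n-2\sqrt h$. With $P=C_1$ and $T_1$ small, we then get $|\varrho|\le M_n+h$ for $|x|\le\delta_n-3\sqrt h$. ∎

**Proposition 4.** *For all $M,R,\delta>0$ there are $T_1,C>0$ with the following property. Every solution on $[0,T]$ with $T\le T_1$, $\|\varrho_0\|_{H^1}\le M$ and $L_0\ge R+4\delta$ satisfies*

$$
\sup_t|L(t)-L_0|<\delta,\qquad\sup_t\|U(\cdot,t)\|_{H^1(0,R)}+\|a\|_{L^4(0,T)}\le C .
$$

*Proof.* We work on the largest interval $[0,t_*]\subset[0,T]$ on which $|L-L_0|\le\delta$. Since $|\varrho_0|\le M$, Lemma 5 gives $|\varrho(\delta,t)|\le M+1$. For small $T_1$, the maximum principle then gives $|\varrho|\le M+2$ for $\delta\le x\le L(t)$. So $|U|\le M+2$ for $y\le R+2\delta$.

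Let $\chi(y)$ be a cut-off equal to $1$ on $[0,R]$ and to $0$ for $y\ge R+\delta$. Put

$$I_0=\int\chi^2U_y^2\,dy,\qquad I_1=\int\chi^4U_y^2\,dy,\qquad I_2=\int\chi^4U_{yy}^2\,dy.$$

From $I_0=-\int U(\chi^2U_y)_y$ we get $I_0\le C(1+I_2^{1/2})$. From $a^2=-\int(\chi^4U_y^2)_y$ we get $a^4\le CI_1(1+I_2)$. By (2),

$$
\tfrac12I_1'=-\int(\chi^4U_y)_yU_t\le-\tfrac12I_2+C(1+I_0+a^2I_1)\le-\tfrac14I_2+C(1+I_1^3).
$$

For small $T_1$ this bounds $\sup I_1$ and $\int I_2\,dt$, and hence $\int a^4dt$. Therefore $|L-L_0|\le CT_1^{3/4}<\delta$, and $t_*=T$. ∎

### 3.2 Two existence results

An *approximate solution with residual* $f\in L^2(Q_L)$ is defined like a solution, with $f$ added to the right-hand side of the first equation in (1). In the fixed domain it satisfies $\psi(1,t)=0$ and

$$
\psi_t-L^{-2}\psi_{xx}=-\mu xL^{-2}\psi_x(1,t)\psi_x+\psi(1-\psi)+f(xL,t),\qquad(L^2)'=-2\mu\psi_x(1,t). \tag{6}
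$$

**Lemma 6.** *For every $M$ there are $T_2,C>0$ with the following property. Let $X^1$ be an approximate solution on $[0,T]$, $T\le T_2$, with residual $f$, $\|\psi^1\|_*\le M$ and $1/M\le L^1\le M$. If $\varepsilon:=\|f\|_{L^2}+d(X_0,X^1(0))\le1/C$, there is a solution $X$ with $X(0)=X_0$ and*

$$
\|\psi-\psi^1\|_*+\sup_t|L-L^1|+\|(L-L^1)'\|_{L^2}\le C\varepsilon .
$$

*Proof.* Seek $\psi=\psi^1+z$, with the prescribed initial value and $z_x(0,t)=z(1,t)=0$. Define $L$ by $L^2=L_0^2-2\mu\int_0^t\psi_x(1,\cdot)$. Then (6) without residual takes the form $z_t-(L^1)^{-2}z_{xx}=\mathcal F(z)$.

The trace inequality $|z_x(1,t)|^2\le C\|z\|_{H^1}\|z\|_{H^2}$ gives $\|z_x(1,\cdot)\|_{L^2}\le CT^{1/4}\|z\|_*$, and the same holds for $\psi^1$. Hence, on the ball $\|z\|_*\le1$, the map $z\mapsto L$ is $CT^{3/4}$-Lipschitz into $L^\infty$, and $\mathcal F$ is $CT^{1/4}$-Lipschitz into $L^2$. Also $\|\mathcal F(0)\|_{L^2}\le C\varepsilon$.

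Multiplying the linear equation by $-z_{xx}$ gives $\|z\|_*\le C(\|z(\cdot,0)\|_{H^1}+\|\mathcal F\|_{L^2})$, uniformly for $T\le1$. The contraction principle concludes. ∎

For functions on $(0,\infty)\times\Sigma_\tau$, put

$$[V]:=\sup_{t\in\Sigma_\tau}\big(\|V(t)\|_{H^1}+|t|^{1/4}\|V_y(t)\|_{L^\infty}\big).$$

**Lemma 7.** *For every $M$ there are $\tau\in(0,1]$ and $C$ with the following property. If $V_0\in H^1_0(0,\infty)$ is real and $\|V_0\|_{H^1}\le M$, then (2) has a real solution $V\in H^{2,1}((0,\infty)\times(0,\tau))$ with $V(\cdot,0)=V_0$. It extends holomorphically to $\Sigma_\tau$, with values in $H_0^1\cap C_b^1$. For two such data,*

$$
[V]\le C\|V_0\|_{H^1},\qquad[V-\bar V]\le C\|V_0-\bar V_0\|_{H^1}.
$$

*Proof.* Let $e^{t\Delta}$ be the Dirichlet heat semigroup of the half-line. Its Gaussian kernel gives $[e^{t\Delta}V_0]\le C\|V_0\|_{H^1}$ and, for $t\in\Sigma_1$,

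$$\|e^{t\Delta}f\|_{H^1}\le C|t|^{-1/2}\|f\|_{L^2},\qquad\|\partial_ye^{t\Delta}f\|_{L^\infty}\le C|t|^{-3/4}\|f\|_{L^2}.$$

We solve

$$
V(t)=e^{t\Delta}V_0+t\int_0^1e^{(1-\sigma)t\Delta}N(V(\sigma t))\,d\sigma \tag{7}
$$

in the Banach space of holomorphic maps with $[V]<\infty$. On bounded sets, $\|N(V)-N(\bar V)\|_{L^2_y}\le C|t|^{-1/4}[V-\bar V]$. The integral term is therefore $C\tau^{1/4}$-Lipschitz, and we have a contraction for small $\tau$. For real times $N(V)\in L^2_{y,t}$, so $V\in H^{2,1}$. ∎

### 3.3 The motions of the front

Fix $M>0$ and $\theta\in(0,1)$, and let $R=\theta\ell$. Call a solution *admissible* if

$$\|\varrho_0\|_{H^1}\le M,\qquad L_0\ge(1+\theta)\ell/2.$$

This condition involves only the initial state. Extend $U(\cdot,0)|_{(0,R)}$ to $V_0\in H_0^1(0,\infty)$ by a fixed bounded linear operator. Let $V$ be given by Lemma 7, with $\tau$ depending only on $M$ and $\theta$.

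For two admissible solutions $X,\bar X$ on $[0,T_*]$, put

$$
\mathcal D_0=\|(U-\bar U)(\cdot,0)\|_{H^1(0,R)},\qquad\mathcal D=\sup_t\|(U-\bar U)(\cdot,t)\|_{H^1(0,R)}+\|a-\bar a\|_{L^2(0,T_*)} .
$$

**Proposition 5.** *There are $\gamma\ge1$, $T_3\in(0,\tau/4]$ and $C$, depending only on $M$ and $\theta$, such that the following holds whenever $T_*\le T_3$.*

*(a) We have $\mathcal D\le C$ and $a-\bar a=m+g$ on $(0,T_*)$, where $m=(V-\bar V)_y(0,\cdot)$ is holomorphic in $\Sigma_\tau$ and*

$$|m(t)|\le C\mathcal D_0|t|^{-1/4},\qquad|g|_{\theta^3\ell,1/4}\le C\mathcal D.$$

*(b) Let $b$ be real with $|b|_{\theta^4\ell,1/4}\le1/C$. There is $W$ on $(0,\theta^5\ell)\times(0,T_*)$ such that $U+W$ solves (2) and*

$$W(\cdot,0)=0,\qquad W_y(0,\cdot)=b,\qquad\|W\|_*\le C|b|_{\theta^4\ell,1/4}.$$

*Proof.* Fix a Gevrey cut-off $\zeta$ equal to $1$ on $[0,1]$. Define

$$
\mathcal N_V(Z)=Z-2V^\flat Z-\mu V_y^\flat(0,t)Z_y-\mu V_y^\flat Z_y(0,t)-\zeta\big(Z^2+\mu Z_y(0,t)Z_y\big).
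$$

For $0<t<\tau/4$ this equals $N(V+Z)-N(V)$.

We estimate the second and third terms by Lemma 2(b) for each $y$, with $(\nu,\alpha)=(\frac14,\frac12)$. For the fourth we use Lemma 2(b) with values in $L^2_y$ and $(\nu,\alpha)=(\frac18,\frac14)$. For the quadratic terms we use Lemma 2(a). Since $r(y)\le r(0)$, we obtain for every nonincreasing weight $r$

$$
\begin{aligned}
\|\mathcal N_V(Z)-\mathcal N_{\bar V}(\bar Z)\|_{\mathbb Y_r}\le{}&\Big(C\gamma^{-1/8}+C_\gamma\big(\|Z\|_{\mathbb X_r}+\|\bar Z\|_{\mathbb X_r}\big)\Big)\|Z-\bar Z\|_{\mathbb X_r}\\
&+C[V-\bar V]\,\|\bar Z\|_{\mathbb X_r},
\end{aligned}\tag{8}
$$

with $C$ independent of $\gamma$. We use the two weights

$$
r(y)=\theta(\theta^2\ell-y)_+\ \text{ on }[0,R],\qquad r_1(y)=(\theta^5\ell-y)/\theta\ \text{ on }[0,\theta^5\ell].
$$

Note that $r_1\le r$. Let $C_1$ bound the constants of Lemma 3(a) for $r$ and of Lemma 3(b) for $r_1$. Choose $\gamma$ so that $C_1C\gamma^{-1/8}\le1/4$, and then $\varepsilon_1>0$ so that $4C_1C_\gamma\varepsilon_1\le1/4$.

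(a) Proposition 4, with $4\delta=(1-\theta)\ell/2$, gives $\mathcal D\le C$. The bound on $m$ follows from Lemma 7.

Let $\chi(y)$ be a cut-off equal to $1$ on $[0,\theta^2\ell]$ and to $0$ near $R$. The function $Z=\chi(U-V)$ has zero initial and Dirichlet data, and solves

$$Z_t-Z_{yy}=N(V+Z)-N(V)+S,$$

where

$$
S=\chi\big(N(U)-N(V)\big)-N(V+Z)+N(V)-2\chi'(U-V)_y-\chi''(U-V).
$$

By Proposition 4 and Lemma 7, $\|S(\cdot,t)\|_{L^2}\le C(|a(t)|+t^{-1/4})$. Hence $\|S\|_{L^2}\le CT_3^{1/4}$. Subtracting the formulas for $S$ and $\bar S$ gives $\|S-\bar S\|_{L^2}\le C\mathcal D$.

Extend $S$ and $\bar S$ by zero outside $0<t<T_*$. They vanish for $y\le\theta^2\ell$, so $r=0$ on their supports. The same two bounds therefore hold in $\mathbb Y_r$.

For small $T_3$, Lemma 3(a), (8) and the contraction principle give $Z^*\in\mathbb X_r$ with zero Dirichlet data such that

$$
Z^*_t-Z^*_{yy}=\mathcal N_V(Z^*)+S,\qquad\|Z^*\|_{\mathbb X_r}\le\varepsilon_1,\qquad\|Z^*-\bar Z^*\|_{\mathbb X_r}\le C\mathcal D .
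$$

On $(0,T_*)$, the difference $Y=Z-Z^*$ has zero initial and Dirichlet data and satisfies

$$\|Y_t-Y_{yy}\|_{L^2_y}\le C|Y_y(0,t)|+c(t)\|Y_y\|_{L^2_y},\qquad c\in L^2(0,T_*).$$

Multiply by $-Y_{yy}$ and use $|Y_y(0,t)|^2\le C\|Y_y\|_{L^2}\|Y_{yy}\|_{L^2}$. Gronwall's lemma gives $Y=0$. Thus $U=V+Z^*$ for $y\le\theta^2\ell$, and (a) holds with $g=(Z^*-\bar Z^*)_y(0,\cdot)$.

(b) We have $\|Z^*\|_{\mathbb X_{r_1}}\le\varepsilon_1$. By Lemma 3(b) and (8), the problem

$$
W_t-W_{yy}=\mathcal N_V(Z^*+W)-\mathcal N_V(Z^*),\qquad W(0,\cdot)=0,\quad W_y(0,\cdot)=b
$$

is solved by contraction in the ball of radius $2C_1|b|_{\theta^4\ell,1/4}\le\varepsilon_1$ of $\mathbb X_{r_1}$. For $t<T_*$, the right-hand side equals $N(U+W)-N(U)$. ∎

Integrating (a), we get $L-\bar L=P+G$ on $(0,T_*)$. Here $P$ is holomorphic in $\Sigma_\tau$ and, with $k_0=L(0)-\bar L(0)$,

$$
|P(t)-k_0|\le C\mathcal D_0|t|^{3/4},\qquad|G|_{\theta^3\ell,1/4}\le C\mathcal D. \tag{9}
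$$

## 4 Proofs of the main results

From now on $\bar X$ is the smooth trajectory. Since $\bar\varrho(\cdot,t)$ is bounded in $H^2$, a translation or dilation of size $h$ changes it by $O(h)$ in $H^1$ on the common domain. Hence, whenever $L(t)$ and $\bar L(t)$ are close to $\ell$,

$$
\|(U-\bar U)(\cdot,t)\|_{H^1(0,\theta\ell)}+\|(\varrho-\bar\varrho)(\cdot,t)\|_{H^1(0,\ell/2)}\le C\,d(X(t),\bar X(t)). \tag{10}
$$

### 4.1 Proof of Theorem 2

Choose $\theta<1$ with $\kappa_*\theta^8>\kappa$. Choose $M$ large and $\varepsilon_0$ small, so that the solutions considered are admissible. Let $T_*=\min(T_3,\bar T)$. No constant below depends on $T$, $\varepsilon$ or the control.

(i) We may assume that $k_0=L_0-\ell\ne0$. Let $X$ steer $X_0$ to $\bar X(T)$, and extend it by $\bar X$ on $[T,T_*]$. Then $P+G=0$ on $(T,T_*)$, and $|G|_{\theta^3\ell,1/4}\le C$.

By (10), $\mathcal D_0\le CA|k_0|$. By (9), there is a fixed $\tau'\le T_*$ such that $|P|\ge|k_0|/2$ in $\Sigma_{\tau'}$. Apply Lemma 2(b) in this sector and set $H=(k_0/P)^\flat G$. For $T<\tau'/8$,

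$$
|H|_{\theta^3\ell,0}\le C,\qquad H=0\ \text{ for }t<0,\qquad H=-k_0\ \text{ on }(T,\tau'/4). \tag{11}
$$

Let $\zeta_1$ be a Gevrey cut-off equal to $1$ on $[0,\tau'/8]$ and supported in $\{t<\tau'/4\}$. Then $b=\zeta_1H'$ is supported in $[0,T]$ and $\int b=-k_0$. By (5) and Lemma 2(a), $|\hat b|\le Ce^{-\theta^4\ell p}$. Lemma 1(a) gives

$$
\varepsilon\le A|k_0|\le Ce^{-\kappa_*\theta^8\ell^2/T},
$$

which is at most $e^{-\kappa\ell^2/T}$ for small $T$.

(ii) Extend the solution by the constant state $(0,L(T))$, and compare it with $\bar X\equiv(0,\ell)$. Proposition 5(a) gives $a=m+g$ with $m=V_y(0,\cdot)$, and $a=0$ on $(T,T_*)$.

Here $V_0=\varepsilon v_0$, where $v_0$ is fixed, is $C^1$ near $0$, and has $v_0'(0)=-\phi'(\ell)$. The function $\partial_ye^{t\Delta}v_0$ is the convolution of the heat kernel with the even extension of $v_0'$. Its value at $y=0$ therefore tends to $-\phi'(\ell)$ as $t\to0$ in $\Sigma_\tau$.

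In the integral in (7), the linear part of $N$ contributes $O(\varepsilon|t|^{1/4})$ to $m$, and the quadratic part contributes $O(\varepsilon^2)$. So $|m|\ge\varepsilon|\phi'(\ell)|/2$ in a fixed sector $\Sigma_{\tau'}$, $\tau'\le T_*$, provided $\varepsilon_0$ is small.

Now $H=(\varepsilon/m)^\flat g$ satisfies (11) with $\varepsilon$ in place of $k_0$, and we conclude as in (i). ∎

### 4.2 Proof of Theorem 3

The control of $\bar X$ may be rough, so our sideways construction stops short of $x=0$. We fill the remaining layer up to an exponentially small error, and then iterate.

**Proposition 6.** *Let $\kappa>\kappa_*$ and $K>0$. There are $T_0,C>0$ with the following property. Let $0\le t_0<t_0+T\le T_0$ and $d(X_0,\bar X(t_0))\le e^{-\kappa\ell^2/T}$. Then there is a solution $X$ on $[t_0,t_0+T]$, starting from $X_0$, such that*

$$
d\big(X(t_0+T),\bar X(t_0+T)\big)\le e^{-K/T},\qquad\sup_td(X(t),\bar X(t))\le T,\qquad\|\psi_{xx}\|_{L^2}^2\le CT .
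$$

*Proof.* We fix the parameters in the following order.

1. Choose $\eta\in(0,1/4)$ such that $3c:=\big(\kappa-\kappa_*/(1-2\eta)\big)\ell^2>0$.
2. Choose a smooth $\vartheta\ge0$, equal to $0$ on $[\eta,1-\eta]$ and to $1$ outside $(\eta/2,1-\eta/2)$.
3. Choose $\Lambda\ge\Lambda_0$ with $(1-e^{-\ell/4})\Lambda\ge K$.
4. Choose $\delta\in(0,\ell/8)$ with $2\delta\Lambda\le c$, and $\theta<1$ with $\theta^5\ell>\ell-\delta/2$.
5. Choose $M$ large in terms of $\bar X$. Then choose $T_*\le\min(T_2,T_3,\bar T/2)$ such that $|\bar L-\ell|\le(1-\theta)\ell/4$ on $[0,2T_*]$.

Constants $C$ may depend on these choices, but not on $t_0$, $T$ or $X_0$. We take $T_0\le T_*$ small, translate $t_0$ to $0$, and write $\varepsilon=e^{-\kappa\ell^2/T}$.

**Step 1: prescribing the front.** Lemma 6 gives a solution $X^\sharp$ on $[0,T_*]$ that starts from $X_0$ and is within $C\varepsilon$ of $\bar X$ in the norms of that lemma. Both solutions are admissible, and $\mathcal D\le C\varepsilon$ by (10). By (9),

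$$L^\sharp-\bar L=P+G,\qquad\sup_{\Sigma_\tau}|P|+|G|_{\theta^3\ell,1/4}\le C\varepsilon.$$

Apply Lemma 1(b) with $r=\theta^3\ell$ and $r_1=\ell$ to obtain $\beta$ supported in $[\eta T,(1-\eta)T]$. Let $\Theta(t)=\int_0^t\beta$, so that $0\le\Theta\le1$. We have $\tilde\Theta=\tilde\beta/s$ and $e^{-\gamma t}\beta=(\zeta e^{-\gamma t})\beta$, with $\zeta$ as in Proposition 5. Hence

$$
\varepsilon\big(|\Theta|_{\theta^3\ell,1/4}+\|\Theta'\|_{L^\infty}\big)\le Ce^{-3c/T}. \tag{12}
$$

Put $b=-\mu^{-1}(P^\flat\Theta+\zeta G\Theta)'$. By Lemma 2, (5) and (12), $|b|_{\theta^4\ell,1/4}\le Ce^{-3c/T}$. Let $W$ be given by Proposition 5(b) for $X^\sharp$, and define

$$
L=(1-\Theta)L^\sharp+\Theta\bar L,\qquad\varrho^{\rm out}(x,t)=(U^\sharp+W)(L(t)-x,t).
$$

Then $L'=\mu(a^\sharp+b)$ and $L-\theta^5\ell<\delta$. So $\varrho^{\rm out}$ solves the first equation of (1) for $\delta<x<L(t)$, together with both conditions at the front.

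For $0<t<\eta T$, the functions $\varrho^{\rm out}$ and $\varrho^\sharp$ have the same front and the same Cauchy data on it. Their difference $D$, extended by zero for $x>L(t)$, is in $H^{2,1}$ and satisfies $|D_t-D_{xx}|\le C|D|$.

We use the classical unique continuation theorem [18]: if such a function on a rectangle $I\times J$ vanishes on $I'\times J$ for a nonempty open $I'\subset I$, then it vanishes identically. The same argument applies for $t>(1-\eta)T$, with $\bar\varrho$ in place of $\varrho^\sharp$. Thus

$$
\varrho^{\rm out}=\varrho^\sharp\ \text{ for }t\le\eta T,\qquad\varrho^{\rm out}=\bar\varrho\ \text{ for }t\ge(1-\eta)T. \tag{13}
$$

**Step 2: gluing.** From now on $0\le t\le T$. Let $\chi(x)$ be a cut-off equal to $1$ near $[0,\delta]$ and to $0$ for $x\ge2\delta$. Set

$$
\varrho^1=\chi\big((1-\Theta)\varrho^\sharp+\Theta\bar\varrho\big)+(1-\chi)\varrho^{\rm out}.
$$

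By (13), $X^1=(\varrho^1,L)$ is an approximate solution going exactly from $X_0$ to $\bar X(T)$. Its residual $f^1$ is supported in $[0,2\delta]\times[\eta T,(1-\eta)T]$.

Three exact solutions have been glued by a partition of unity. So $f^1$ is bounded in terms of their differences and the first $x$-derivatives of these differences. The factor $\Theta'$ multiplies only $\varrho^\sharp-\bar\varrho$, which is $O(\varepsilon)$ in $H^1(0,\ell/2)$ by (10). Moreover,

$$
\varrho^{\rm out}(x,t)=\bar\varrho(x+\bar L-L,t)+(U^\sharp-\bar U+W)(L-x,t),\qquad|L-\bar L|\le C\varepsilon .
$$

Using (10), (12), the bound on $W$ and the $H^2$ bound on $\bar\varrho$, we obtain

$$
\|f^1\|_{L^2}+\sup_td(X^1(t),\bar X(t))\le Ce^{-3c/T},\qquad\|\psi^1_{xx}\|_{L^2}^2\le CT. \tag{14}
$$

**Step 3: reducing the residual.** Let $\lambda$ and $\Phi\ge0$ be as in Lemma 4. On the support of $f^1$ we have $\Phi\le2\delta\Lambda/T\le c/T$. Hence $\|e^\Phi f^1\|_{L^2}\le Ce^{-2c/T}$.

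With $E$ associated to $F$ by Lemma 4, consider the map

$$F\mapsto(1-2\varrho^1)E-E^2-f^1$$

on the ball $\|e^\Phi F\|_{L^2}\le2\|e^\Phi f^1\|_{L^2}$. There $|E|\le C\lambda^{1/2}e^{-2c/T}\le1$, so the map is $C\lambda^{-3/2}$-Lipschitz in the weighted norm. For small $T$ it is a contraction of the ball. Its fixed point gives a function $E$ on $(0,\ell/2)\times(0,T)$ with

$$
E_t-E_{xx}=(1-2\varrho^1)E-E^2-f^1,\qquad\|E\|_*+\|e^\Phi E\|_{L^2}+\|e^\Phi E_x\|_{L^2}\le e^{-c/T}.
$$

Let $\xi(x,t)=\xi_1(x)\xi_2(t/T)$ be a cut-off equal to $1$ on $[0,\ell/4]\times[\eta T/2,(1-\eta/2)T]$. We take it to vanish near $t=0$, near $t=T$, and for $x\ge\ell/3$. Then $X^2=(\varrho^1+\xi E,L)$ still goes from $X_0$ to $\bar X(T)$. Since $\xi=1$ on the support of $f^1$, its residual is

$$
f^2=(\xi_t-\xi_{xx})E-2\xi_xE_x-\xi(1-\xi)E^2 .
$$

This is supported where $\Phi\ge(1-e^{-\ell/4})\Lambda/T\ge K/T$. Therefore

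$$\|f^2\|_{L^2}\le CT^{-1}e^{-(K+c)/T}.$$

By (14), the bound on $E$ and (6), $\|\psi^2\|_*\le C$. For small $T_0$, Lemma 6 applied to $X^2$ gives an exact solution that starts from $X_0$ and is within $CT^{-1}e^{-(K+c)/T}$ of $X^2$. It has the three required properties. ∎

*Proof of Theorem 3.* Choose $\sigma\in(0,1)$ such that $\kappa':=(1-\sigma)\kappa>\kappa_*$. Split $[0,T)$ into consecutive intervals of lengths $s_n=(1-\sigma)\sigma^nT$, $n\ge0$. With $K=\kappa'\ell^2/\sigma$,

$$
e^{-\kappa\ell^2/T}=e^{-\kappa'\ell^2/s_0},\qquad e^{-K/s_n}=e^{-\kappa'\ell^2/s_{n+1}}.
$$

For small $T$ we may therefore apply Proposition 6, with parameters $\kappa'$ and $K$, on each interval in turn.

The concatenation $X$ satisfies $d(X(t),\bar X(t))\to0$ as $t\to T$. The profile $\psi$ is bounded in $H^1$, the front stays close to $\ell$, and

$$\|\psi_{xx}\|_{L^2}^2\le C\sum_ns_n=CT.$$

By (6), $L'\in L^2$ and $\psi_t\in L^2$. So $X$ is a solution on $[0,T]$ with $X(T)=\bar X(T)$. Its control is $u=\psi_x(0,\cdot)/L\in H^{1/4}(0,T)$. ∎

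## 5 Conclusion

For small $T$, local controllability of (1) to a smooth trajectory holds with radius $e^{-\kappa\ell^2/T}$ for every $\kappa>\kappa_*$. It fails with that radius for every $\kappa<\kappa_*$, however large the controls are allowed to be. The rate depends on the trajectory only through its initial length, and not on $\mu$. We have not determined the lower-order terms of $\log\varepsilon_*(T)$, and the solutions we construct need not have nonnegative density.

## References

[1] Bárcena-Petisco J.A., Fernández-Cara E., Souza D.A.: Exact controllability to the trajectories of the one-phase Stefan problem. J. Differ. Equ. 376, 126–153 (2023)

[2] Boutaayamou I., Et-tahri F., Maniar L., Periago F.: Control of the Fisher-Stefan system. arXiv:2503.23154 (2025)

[3] Dardé J., Ervedoza S.: On the cost of observability in small times for the one-dimensional heat equation. Anal. PDE 12, 1455–1488 (2019)

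[4] Davron L., Lissy P.: Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2. Preprint

[5] Du Y., Lin Z.: Spreading-vanishing dichotomy in the diffusive logistic model with a free boundary. SIAM J. Math. Anal. 42, 377–405 (2010)

[6] Dunbar W.B., Petit N., Rouchon P., Martin P.: Motion planning for a nonlinear Stefan problem. ESAIM Control Optim. Calc. Var. 9, 275–296 (2003)

[7] Fernández-Cara E., de Sousa I.T.: Local null controllability of a free-boundary problem for the semilinear 1D heat equation. Bull. Braz. Math. Soc. 48, 303–315 (2017)

[8] Fernández-Cara E., Zuazua E.: Null and approximate controllability for weakly blowing up semilinear heat equations. Ann. Inst. H. Poincaré Anal. Non Linéaire 17, 583–616 (2000)

[9] Fursikov A.V., Imanuvilov O.Y.: Controllability of Evolution Equations. Lecture Notes Series 34, Seoul National University (1996)

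[10] Giga Y., Kohn R.V.: Nondegeneracy of blowup for semilinear heat equations. Comm. Pure Appl. Math. 42, 845–884 (1989)

[11] Laurent C., Rosier L.: Exact controllability of semilinear heat equations in spaces of analytic functions. Ann. Inst. H. Poincaré Anal. Non Linéaire 37, 1047–1073 (2020)

[12] Lissy P.: Optimal cost of fast boundary controls for the one-dimensional heat equation. Preprint (2026)

[13] Liu Y., Takahashi T., Tucsnak M.: Single input controllability of a simplified fluid-structure interaction model. ESAIM Control Optim. Calc. Var. 19, 20–42 (2013)

[14] Marbach F.: Time-iteration methods for controllability. arXiv:2602.19272 (2026)

[15] Martin P., Rosier L., Rouchon P.: Null controllability of the heat equation using flatness. Automatica 50, 3067–3076 (2014)

[16] Miller L.: Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time. J. Differ. Equ. 204, 202–226 (2004)

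[17] Quittner P., Souplet P.: Superlinear Parabolic Problems, 2nd edn. Birkhäuser (2019)

[18] Saut J.-C., Scheurer B.: Unique continuation for some evolution equations. J. Differ. Equ. 66, 118–139 (1987)
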